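\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\LE}{LE-$\mathcal{ALC}$}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\M}{\mathcal M}
\newcommand{\C}{\mathcal C}
\newcommand{\eps}{\varepsilon}
\newcommand{\To}{\Rightarrow}
\newcommand{\gen}[1]{\langle #1\rangle}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\Top}{\mathit{Top}}

\title{The Complexity of Separation Queries\\ in Lattice-based Description Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Manoorkar and Wang showed that certain separation queries over \LE{} ABoxes can be
answered in polynomial time. They left open those whose tableaux may not terminate,
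and obtained exponential time for acyclic TBoxes. We show that, in their signature of
one box and one diamond, all these queries can be answered in polynomial time, also
with acyclic TBoxes and with $\top$ and $\bot$. The same holds for any union of such
queries that compares only objects or only features. Mixed unions are
\textsc{PSpace}-complete, and fixed-parameter tractable in the number of disjuncts.
If a disjunct may have several positive atoms, one-sided unions become
\textsc{ExpTime}-complete and mixed unions undecidable. For empty TBoxes, the upper
bounds hold with any number of roles.
\end{abstract}

\section{Introduction}

A description logic knowledge base describes its domain only partially, and answering
a query means deciding whether it holds in all models. The lattice-based description
logic \LE{} of van der Berg et al.~\cite{vdB} brings this task to Formal Concept
Analysis~\cite{GW}. Its models consist of objects and features connected by several
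relations, and its concepts form a lattice that need not be distributive.

Manoorkar and Wang~\cite{MW} studied query answering in \LE. Their \emph{separation
queries} ask, for instance, whether one object must have a feature that another
lacks. By adding one rule to the tableaux algorithm of~\cite{vdB}, they answered
several kinds of single separation queries over ABoxes in polynomial time
\cite[Theorems 2 and 3]{MW}. Three limitations remained. The queries
$SA(I,R_\Box,b)$ and $SX(I,R_\Diamond,y)$ were left open, because their rules can
generate infinitely many individuals. Acyclic TBoxes were unravelled, at exponential
cost. Finally, $\top$ and $\bot$ were excluded. The last two limitations are also
present in the later work of Ding and Manoorkar~\cite{DM}.

In this paper, we remove these limitations and determine the complexity of arbitrary
unions of separation queries. We also consider queries with several positive atoms,
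which ask whether an implication between features, or between objects, must fail. The
results are as follows. They hold for acyclic TBoxes with one box and one diamond,
which is the signature of~\cite{MW}, and for empty TBoxes with any number of roles.
\begin{center}
\begin{tabular}{l|cc}
positive atoms per disjunct & only objects or only features & both sorts\\\hline
one & \textsc{P}-complete & \textsc{PSpace}-complete\\
up to two, or unbounded & \textsc{ExpTime}-complete & undecidable
\end{tabular}
\end{center}
All separation queries of~\cite{MW}, including the open ones, lie in the upper left
cell. Each fixed query in the upper right cell is also answerable in polynomial time.

Instead of forcing a tableau to terminate, we build an infinite universal model out of
words and describe the relevant parts of it by finite automata. The model comes from
semantic cut elimination, as in Okada and Terui~\cite{OT}, Galatos and
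Jipsen~\cite{GJ} and, for lattice-based modal logics, Greco et al.~\cite{GJLPT}. The
automata come from pushdown reachability~\cite{Bu,BEM,EHRS}. The contrast between
independent rewriting at the two ends of a word, which preserves regularity, and
rewriting with communication, which can be universal, is known from~\cite{KKO,Alt}.
The use of automata for acyclic TBoxes goes back to Nebel~\cite{Ne}. For
undecidability of queries with negation over classical TBoxes, see~\cite{GIKK}. Our
undecidability result needs no TBox.

\emph{Structure of the paper.} Section~\ref{sec:pre} fixes the logic and the queries.
Section~\ref{sec:main} states the main theorem, constructs the universal model and
treats the four cases. Section~\ref{sec:ex} gives examples, and
Section~\ref{sec:con} lists open questions. One running time bound is proved in
Appendix~\ref{app}.

\section{Preliminaries}\label{sec:pre}

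\subsection{Enriched formal contexts}

A formal context is a triple $(A,X,I)$ with $I\subseteq A\times X$. A formal concept
is a pair consisting of an \emph{extension} $B\subseteq A$ and an \emph{intension}
$Y\subseteq X$, each being the set of elements $I$-related to all members of the
other. Ordered by extension, the concepts form a complete lattice in which meets
intersect extensions and joins intersect intensions. We write $\gen a$ for the concept
with intension $\{x: aIx\}$ and $\gen x$ for the concept with extension $\{a:aIx\}$.
Then $a$ is in the extension of $c$ iff $\gen a\le c$, and $x$ is in the intension of
$c$ iff $c\le\gen x$.

Let $\Sigma$ be a finite alphabet, partitioned into \emph{box letters} $\Sigma_\Box$
and \emph{diamond letters} $\Sigma_\Diamond$. An \emph{enriched formal context} has,
for each $r\in\Sigma$, a relation $R_r\subseteq A\times X$ that is
\emph{$I$-compatible}: each row $\{x:aR_rx\}$ is an intension and each column
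$\{a:aR_rx\}$ is an extension. For a diamond letter, $R_r$ is the converse of the
relation $R_\Diamond$ of~\cite{MW}. We put $R_\eps=I$, and let $u,u',u_i$ range over
$\Sigma\cup\{\eps\}$.

For every $r\in\Sigma$, the extension of $\Box_rc$ consists of the objects
$R_r$-related to the whole intension of $c$. The intension of $\Diamond_rc$ consists
of the features $R_r$-related to the whole extension of $c$. Let $\Box_\eps$ and
$\Diamond_\eps$ be the identity. The definitions and $I$-compatibility give
\begin{equation}\label{eq:adj}
\Diamond_uc\le c'\iff c\le\Box_uc',\qquad\qquad
aR_ux\iff\gen a\le\Box_u\gen x .
\end{equation}
Hence the $R_u$-row of $a$ is the intension of $\Diamond_u\gen a$, and the
$R_u$-column of $x$ is the extension of $\Box_u\gen x$.

\subsection{Description logic \LE}

Concepts are given by the following grammar, where $D$ is atomic:
\[
C::=D\mid\top\mid\bot\mid C\wedge C\mid C\vee C\mid
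\Box_rC\ (r\in\Sigma_\Box)\mid\Diamond_rC\ (r\in\Sigma_\Diamond).
\]
An interpretation $\M$ consists of an enriched formal context and an assignment of
objects to object names $b,d$, features to feature names $y,z$, and formal concepts
to atoms. The \emph{positive assertions} are $bR_uy$, $b:C$ and $y::C$. The last two
mean $\gen{b^\M}\le C^\M$ and $C^\M\le\gen{y^\M}$. A subsumption $C\sqsubseteq E$
means $C^\M\le E^\M$. An ABox $\A$ is a finite set of positive assertions and
negations of these. An acyclic TBox $\mathcal T$ is a finite set of definitions
$D\equiv C$ in which no atom is defined twice or depends on itself. A knowledge base
is a pair $\K=(\A,\mathcal T)$, and all TBoxes in this paper are acyclic.

\begin{definition}
$\K$ is \emph{admissible} if $|\Sigma_\Box|\le1$ and $|\Sigma_\Diamond|\le1$, or if
$\mathcal T$ is empty. In the latter case $\Sigma$ is part of the input.
\end{definition}

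We identify each defined atom with its definition, without copying it. The subconcepts
of $\K$ then form a directed acyclic graph $\C$ of linear size, whose leaves are
undefined atoms, $\top$ or $\bot$. The edge from $\Box_rC$ or $\Diamond_rC$ to $C$ is
labelled $r$, and the other edges are labelled $\eps$. Let $P_C$ be the set of labels
in $\Sigma_\Box^*$ of paths starting at $C$. Let $S_C$ be the set of \emph{reversed}
labels in $\Sigma_\Diamond^*$ of paths starting at $C$. Put $P=\bigcup_CP_C$ and
$S=\bigcup_CS_C$. Then $P_C$ is closed under prefixes, $S_C$ under suffixes, and $P$
and $S$ under factors.

If $\K$ is admissible, $P$ and $S$ can be listed in polynomial time. Indeed, a word
over one letter is determined by its length, and a path in a syntax tree by its
endpoints. This is our only use of admissibility.

\subsection{Separation queries}

\begin{definition}
An \emph{object query} and a \emph{feature query} of \emph{rank} $n\ge1$ are,
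respectively, sentences
\[
\exists x\,\Big(\bigwedge_{i=1}^n b_iR_{u_i}x\ \wedge\ \neg(dR_ux)\Big),\qquad
\exists a\,\Big(\bigwedge_{i=1}^n aR_{u_i}y_i\ \wedge\ \neg(aR_uz)\Big).
\]
A \emph{union} $Q$ is a finite disjunction of such sentences. It has rank $n$ if all
disjuncts have rank at most $n$. It is \emph{one-sided} if it has only object queries
or only feature queries.
\end{definition}

The separation queries of~\cite{MW} all have rank one. For example,
$S(b,d)=\exists x(bIx\wedge\neg(dIx))$, and the two open queries are
\[
SA(I,R_\Box,b)=\exists x\,(bIx\wedge\neg(bR_\Box x)),\qquad
SX(I,R_\Diamond,y)=\exists a\,(aIy\wedge\neg(yR_\Diamond a)).
\]
We call the negation of an object or feature query an object or feature
\emph{inclusion}. By~\eqref{eq:adj}, these say, respectively, that
\begin{equation}\label{eq:inc}
\Diamond_u\gen d\le\bigvee_i\Diamond_{u_i}\gen{b_i},\qquad\qquad
\bigwedge_i\Box_{u_i}\gen{y_i}\le\Box_u\gen z .
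\end{equation}
Let $\Gamma$ be the set of negated disjuncts of $Q$. Then $Q$ holds in all models of
$\K$, written $\K\models Q$, iff $\K\cup\Gamma$ is inconsistent.

By \emph{duality} we mean the symmetry that exchanges objects with features, $\wedge$
with $\vee$, $\top$ with $\bot$ and boxes with diamonds, and reverses all words.

\subsection{Rewriting at the end of a word}

A \emph{suffix system} has finitely many states, stack letters and rules
$\gamma_1,\dots,\gamma_n\To\gamma$. Here $\gamma$ and the $\gamma_i$ are words of
stack letters followed by one state. For any stack word $\xi$, the rule derives
$\xi\gamma$ from $\xi\gamma_1,\dots,\xi\gamma_n$. These are alternating pushdown
systems read backwards. We use the following known results.

\begin{fact}[\cite{Bu,BEM,EHRS}]\label{f:pds}
If all rules have one premise, then nondeterministic finite automata (NFAs) for the
descendants and for the ancestors of a set given by an NFA are computable in
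polynomial time.
\end{fact}

\begin{fact}[\cite{CKS,BEM}]\label{f:apds}
Deciding whether a word is derivable from a finite set of words in a given suffix
system is \textsc{ExpTime}-complete.
\end{fact}

Hardness persists with two stack letters, one or two premises per rule, at most one
letter in each word of a rule, and single states as source and target. To see this,
code the stack in binary, split the rules using new states, and let accepting
computations empty the stack.

\section{Query answering over \LE{} knowledge bases}\label{sec:main}

In this section, we prove the following theorem.

\begin{theorem}\label{thm:main}
For admissible knowledge bases $\K$ and unions $Q$, deciding $\K\models Q$ is
\begin{enumerate}
\item \textsc{P}-complete for one-sided unions of rank one;
\item \textsc{PSpace}-complete for unions of rank one, and possible in time
$2^{O(k^2)}(|\K|+|Q|)^{O(1)}$ for such unions with $k$ disjuncts;
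\item \textsc{ExpTime}-complete for one-sided unions, both of rank two and of
unbounded rank;
\item undecidable for unions of rank two, even for one fixed union.
\end{enumerate}
The lower bounds hold with one box and one diamond, and without $\top$ and $\bot$.
Those in items 2--4 hold with an empty TBox.
\end{theorem}

\subsection{Universal model}

Fix $\K$ and a finite set $\Gamma$ of inclusions. Let $O$ consist of their object
names and a symbol $a_C$ for each $C\in\C$. Let $F$ consist of their feature names and
a symbol $x_C$ for each $C\in\C$. We may assume that there are names of both sorts. We
call $a_C$ and $x_C$ \emph{concept symbols}; they play the part of the classifying
objects and features of~\cite{vdB}.

A \emph{sequent} is a word in $O\Sigma^*F$. The sequents of $bR_uy$, $b:C$, $y::C$ and
$C\sqsubseteq E$ are $buy$, $bx_C$, $a_Cy$ and $a_Cx_E$. The \emph{initial sequents}
are $a_Dx_D$ for undefined atoms $D\in\C$, and $buy$ for $bR_uy\in\A$. Let $J$ be
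their closure under the following rules, where $\alpha\in O\Sigma^*$,
$\beta\in\Sigma^*F$, and all concepts belong to $\C$.
\[
\begin{array}{r@{\ \To\ }l@{\qquad\quad}r@{\ \To\ }l}
\multicolumn{2}{c}{\textbf{Left rules}}&\multicolumn{2}{c}{\textbf{Right rules}}\\[2pt]
 &a_\bot\beta& &\alpha x_\top\\
a_{C_i}\beta&a_{C_1\wedge C_2}\beta&\alpha x_{C_i}&\alpha x_{C_1\vee C_2}\\
a_{C_1}\beta,\ a_{C_2}\beta&a_{C_1\vee C_2}\beta&
\alpha x_{C_1},\ \alpha x_{C_2}&\alpha x_{C_1\wedge C_2}\\
a_C\beta&a_{\Box_rC}\,r\beta&\alpha x_C&\alpha r\,x_{\Diamond_rC}\\
a_C\,r\beta&a_{\Diamond_rC}\beta&\alpha r\,x_C&\alpha x_{\Box_rC}\\[5pt]
a_C\beta&b\beta\quad(b:C\in\A)&\alpha x_C&\alpha y\quad(y::C\in\A)\\
b_1u_1\beta,\dots,b_nu_n\beta&du\beta&
\alpha u_1y_1,\dots,\alpha u_ny_n&\alpha uz
\end{array}
\]
The last line has one rule for each inclusion~\eqref{eq:inc} in $\Gamma$, and we often
specify an inclusion by its rule. The first five lines are the \emph{concept rules},
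and the last two are the \emph{name rules}.

Define an interpretation $\mathcal U$ with objects $O\Sigma^*$, features $\Sigma^*F$,
and
\[
\alpha R_u\beta\iff\alpha u\beta\in J .
\]
The $R_r$-row of $\alpha$ is the $I$-row of $\alpha r$, and the $R_r$-column of
$\beta$ is the $I$-column of $r\beta$. So the relations are $I$-compatible, and
$\gen{\alpha r}=\Diamond_r\gen\alpha$ and $\gen{r\beta}=\Box_r\gen\beta$. Names denote
themselves, an undefined atom $D\in\C$ denotes $\gen{a_D}$, and defined atoms are
interpreted by their definitions.

\begin{lemma}\label{lem:univ}
Let $\K^+$ be $\K$ without its negative assertions. Then
$\mathcal U\models\K^+\cup\Gamma$. For a positive assertion or subsumption $\varphi$
over the given names and $\C$, the following are equivalent:
\textup{(a)} $\K^+\cup\Gamma\models\varphi$;
\textup{(b)} $\mathcal U\models\varphi$;
\textup{(c)} the sequent of $\varphi$ is in $J$.

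Consequently, $\K\cup\Gamma$ is inconsistent iff $J$ contains the sequent of some
$\varphi$ with $\neg\varphi\in\A$. Otherwise $\mathcal U$ is a model of it.
\end{lemma}

\begin{proof}
Closure of $J$ under a left rule $\alpha_1\beta,\dots,\alpha_n\beta\To\alpha\beta$,
for all $\beta$, says that $\gen\alpha\le\bigvee_i\gen{\alpha_i}$ in $\mathcal U$. It
follows by induction on $C$ that $\gen{a_C}\le C^{\mathcal U}$. This is clear for
atoms and $\top$. For $\bot$, $\wedge$, $\vee$ and $\Diamond_r$ it follows directly
from the rule. For $\Box_r$ the rule gives
$\Diamond_r\gen{a_{\Box_rC}}\le\gen{a_C}\le C^{\mathcal U}$, and we
apply~\eqref{eq:adj}. Dually $C^{\mathcal U}\le\gen{x_C}$, where the atomic case uses
$a_Dx_D\in J$. The name rules and initial sequents now show that
$\mathcal U\models\K^+\cup\Gamma$, so (a) implies (b). The inequalities
$\gen{a_C}\le C^{\mathcal U}\le\gen{x_C}$ show that (b) implies (c).

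Let $\M\models\K^+\cup\Gamma$. Put $[a_C]=[x_C]=C^\M$, $[b]=\gen{b^\M}$,
$[y]=\gen{y^\M}$, $[\alpha r]=\Diamond_r[\alpha]$ and $[r\beta]=\Box_r[\beta]$. Call
$\alpha\beta$ true if $[\alpha]\le[\beta]$. By~\eqref{eq:adj}, this does not depend on
where the sequent is cut. Initial sequents are true. Each left rule satisfies
$[\alpha]\le\bigvee_i[\alpha_i]$ and so preserves truth, and dually for the right
rules. Hence (c) implies (a).
\end{proof}

For the upper bounds we put the input in a normal form.

\begin{lemma}\label{lem:nf}
Inconsistency of $\K\cup\Gamma$ reduces in polynomial time to a disjunction of
instances in which:
\begin{enumerate}
\item[\textup{(N1)}] the only negative assertion is $\neg(b_0Iy_0)$;
\item[\textup{(N2)}] each inclusion of rank one has at most one occurrence of a letter
of $\Sigma$;
\item[\textup{(N3)}] each name has exactly one membership assertion, $b:C_b$ or
$y::E_y$.
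\end{enumerate}
The reduction preserves admissibility, rank one, and the absence of object inclusions.
If $\Gamma$ consists of $k$ inclusions of rank one, the resulting inclusions contain
at most $3k+2$ names.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:univ}, the negative assertions can be treated one at a time. Below,
$y'$ is always a fresh name. Replace $\neg(b:C)$ by $y'::C$ and $\neg(bIy')$, and
treat $\neg(y::C)$ dually. Replace $\neg(bR_ry)$ by $\neg(bIy')$ and the inclusion
$\alpha ry\To\alpha y'$. Split $\alpha ry\To\alpha r'z$ into $\alpha ry\To\alpha y'$
and $\alpha y'\To\alpha r'z$, and split object inclusions dually. In each case the new
conditions imply the old one. Conversely, if the old instance is consistent, its model
$\mathcal U$ satisfies the new conditions when $y'$ denotes the feature $x_C$ or $ry$,
as appropriate. Finally, let $C_b$ be the conjunction of the concepts asserted of $b$,
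and $E_y$ the disjunction of those asserted of $y$. The empty conjunction is $\top$
and the empty disjunction is $\bot$.
\end{proof}

In normal form, the problem is to decide whether $b_0y_0\in J$.

\subsection{One-sided unions of rank one}

Let the input be admissible, of rank one and in normal form. The lemmas in this
subsection do not require it to be one-sided. We first describe the sequents with a
concept symbol at each end. Their derivations use only concept rules.

\begin{lemma}\label{lem:cc}
One can compute in polynomial time sets $B_C\subseteq P_C$, $T_E\subseteq S_E$ and
$G_{C,E}\subseteq PS$, for all $C,E\in\C$, such that
\[
\{w: a_Cwx_E\in J\}=B_C\Sigma^*\cup\Sigma^*T_E\cup G_{C,E}.
\]
\end{lemma}

\begin{proof}
Put $B_\bot=\{\eps\}$, $B_D=B_\top=\emptyset$, and
\[
B_{C_1\wedge C_2}=B_{C_1}\cup B_{C_2},\qquad B_{\Box_rC}=rB_C,\qquad
B_{\Diamond_rC}=B_C\cap\{\eps\}.
\]
Let $B_{C_1\vee C_2}$ consist of the words of $B_{C_1}\cup B_{C_2}$ that have a prefix
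in each of the two sets. Then
$B_{C_1\vee C_2}\Sigma^*=B_{C_1}\Sigma^*\cap B_{C_2}\Sigma^*$. By induction,
$B_C\subseteq P_C$ and $a_CB_C\Sigma^*F\subseteq J$. Define $T_E$ dually.

We show by induction on derivations that $a_Cwx_E\in J$ implies
$w\in B_C\Sigma^*\cup\Sigma^*T_E\cup P_CS_E$. By duality it suffices to consider
initial sequents and left rules. Initial sequents and the rules for $\bot$, $\wedge$
and $\Box_r$ are immediate. For $\vee$, if either premise falls in the second or third
set, so does the conclusion. Otherwise both premises, and hence the conclusion, fall
in the first set. For $\Diamond_r$, the premise is $a_Crwx_E$ with $r$ a diamond
letter. If $rw\in B_C\Sigma^*$, then $\eps\in B_C$, so $\eps\in B_{\Diamond_rC}$. If
$rw\in\Sigma^*T_E$, then $w\in\Sigma^*T_E$ or $rw\in S_E$. If $rw\in P_CS_E$, then
$rw\in S_E$. Since $rw\in S_E$ implies $w\in S_E$, the claim follows.

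It remains to compute $G_{C,E}=\{w\in PS:a_Cwx_E\in J\}$. Every sequent in a
derivation of $a_Cwx_E$ has the form $a_{C'}\,s\,w'p\,x_{E'}$, where $w'$ is a factor
of $w$, $s\in\Sigma_\Diamond^*$ is the reversed label of a path ending at $C'$, and
$p\in\Sigma_\Box^*$ is the label of a path ending at $E'$. To see this, read the rules
backwards. The left rules for $\wedge$, $\vee$ and $\Diamond_r$ extend the first path.
The left rule for $\Box_r$ requires $s=\eps$ and deletes the first letter of $w'p$.
The right rules are dual. There are polynomially many sequents of this form, so we can
saturate among them in polynomial time.
\end{proof}

The right name rules define a suffix rewriting relation $\to$ on $\Sigma^*F$, namely
$wx_{E_y}\to wy$ and $wu_1y_1\to wuz$. Write $N(Z)$ for the set of words reachable
from $Z$ in zero or more steps. For a word $v$, let $v^{-1}Z=\{\beta:v\beta\in Z\}$.
Put
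\[
\rho(C)=\{\beta:a_C\beta\in J\},
\]
and let $\rho_0(C)$ consist of the words of $\rho(C)$ that end in a concept symbol.
Lemma~\ref{lem:cc} provides an NFA for $\rho_0(C)$. Finally, put
\[
Z(C)=\begin{cases}
N\big(\rho_0(C)\cup r(\rho(C_1)\cap F)\big)&\text{if }C=\Box_rC_1,\\
N(\rho_0(C))&\text{otherwise.}\end{cases}
\]

\begin{lemma}\label{lem:rows}
We have $\rho(C)=Z(C)\cup Y(C)$, where $Y(C)=\emptyset$ if $C$ is a leaf, and
\begin{align*}
Y(C_1\wedge C_2)&=\rho(C_1)\cup\rho(C_2),&Y(\Box_rC_1)&=r\rho(C_1),\\
Y(C_1\vee C_2)&=\rho(C_1)\cap\rho(C_2),&Y(\Diamond_rC_1)&=r^{-1}\rho(C_1).
\end{align*}
\end{lemma}

\begin{proof}
The rules give $Z(C)\cup Y(C)\subseteq\rho(C)$. We claim that $Z(C)\cup Y(C)$ is closed
under $\to$. Each $\rho(C_i)$ is closed, and closure is preserved by union,
intersection and $r^{-1}$. In the box case, a step from $r\beta$ with
$\beta\in\rho(C_1)$ either acts on $\beta$ or removes $r$. In the first case its
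result is in $Y(C)$. In the second case $\beta\in F$, so its result is in $Z(C)$.

Now use induction on a derivation of $a_C\beta$. If this sequent is initial or comes
from a right concept rule, then $\beta\in\rho_0(C)$. If it comes from a right name
rule, use the claim. If it comes from a left rule, then $\beta\in Y(C)$ or $C=\bot$,
and $Z(\bot)=\Sigma^*F$ by (N3).
\end{proof}

Taking products of automata for the intersections could cost exponential space. We
therefore keep the Boolean operations in a circuit. Call a triple $(p,s,C)$
\emph{legal} if $p\in\Sigma_\Box^*$, $s\in\Sigma_\Diamond^*$, and some path ending at
$C$ is labelled by $p$ followed by the reverse of $s$. Then $p\in P$ and $s\in S$, so
there are polynomially many legal triples.

\begin{lemma}\label{lem:circ}
In polynomial time one can compute NFAs for the sets $p\,(s^{-1}Z(C'))$, for all legal
$(p,s,C')$, and a circuit of unions and intersections that expresses each $\rho(C)$ in
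terms of these sets. In particular, membership in $\rho(C)$ is decidable in polynomial
time.
\end{lemma}

\begin{proof}
Take a gate for $\rho(p,s,C)=p\,(s^{-1}\rho(C))$ for every legal triple. Thus
$\rho(C)=\rho(\eps,\eps,C)$. By Lemma~\ref{lem:rows}, $\rho(p,s,C)$ is the union of
$p\,(s^{-1}Z(C))$ and
\[
\begin{array}{ll}
\rho(p,s,C_1)\cup\rho(p,s,C_2)&\text{if }C=C_1\wedge C_2,\\
\rho(p,s,C_1)\cap\rho(p,s,C_2)&\text{if }C=C_1\vee C_2,\\
\rho(p,rs,C_1)&\text{if }C=\Diamond_rC_1,\\
\rho(pr,\eps,C_1)&\text{if }C=\Box_rC_1\text{ and }s=\eps,\\
\emptyset&\text{otherwise.}
\end{array}
\]
The last case uses that a nonempty $s$ does not begin with a box letter. All the
displayed triples are legal. We construct NFAs for the sets $Z(C)$ from the leaves of
$\C$ upwards. For $C=\Box_rC_1$, we first find $\rho(C_1)\cap F$ by evaluating the
part of the circuit already built. Each $Z(C)$ then takes one application of
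Fact~\ref{f:pds} to the NFA for $\rho_0(C)$, with at most $|F|$ words of length two
added. So the sizes do not accumulate. Taking a quotient by $s$ and prefixing $p$ are
polynomial operations on NFAs.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 1]
By duality, assume that there are only feature inclusions, and pass to normal form.
Let $L=\{uy:b_0R_uy\in\A\}$. We claim that
\[
\{\beta:b_0\beta\in J\}=\rho(C_{b_0})\cup N(L).
\]
The inclusion $\supseteq$ is clear. The right side covers the initial sequents and the
conclusions of the only left rule for $b_0$. It is closed under $\to$. It is also
closed under the right concept rules, because their premises end in concept symbols
and so cannot lie in $N(L)$. This proves the claim. Lemma~\ref{lem:circ} and
Fact~\ref{f:pds} now decide $b_0y_0\in J$ in polynomial time.

For hardness, observe that
\begin{equation}\label{eq:sub}
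(\{b:C,\ \neg(d:E)\},\mathcal T)\models S(b,d)\iff\mathcal T\models C\sqsubseteq E .
\end{equation}
Indeed, the negation of $S(b,d)$ is $\gen d\le\gen b$, and a counterexample to the
subsumption can serve as both $b$ and $d$. Write a monotone Boolean circuit as an
acyclic TBox, with the atom $D_1$ at true inputs and $D_0$ at false inputs. By
induction, true gates subsume $D_1$ and false gates are subsumed by $D_0$. Since
$D_1\sqsubseteq D_0$ is not entailed, the output gate $E$ is true iff
$\mathcal T\models D_1\sqsubseteq E$. The monotone circuit value problem is
\textsc{P}-complete~\cite{Go}.
\end{proof}

\begin{corollary}
Over admissible knowledge bases, with $\top$ and $\bot$ allowed, the following are
decidable in polynomial time: consistency, entailment of positive and negative
assertions, subsumption, and all separation and differentiation queries of~\cite{MW},
including $SA(I,R_\Box,b)$ and $SX(I,R_\Diamond,y)$.
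\end{corollary}

\begin{proof}
Inconsistency is entailment of the empty union. An assertion is entailed iff adding
its opposite gives an inconsistency. Subsumption is covered by~\eqref{eq:sub}, applied
with fresh $b,d$ and with $\A$ added on both sides. Differentiation queries are
conjunctions of separation queries.
\end{proof}

\begin{remark}
Admissibility cannot be dropped from item 1 unless $\textsc{P}=\textsc{NP}$, by
Nebel's argument~\cite{Ne}. With two box letters, an acyclic NFA for a nonempty
language $L$ translates into an acyclic TBox defining
$C_L=\bigwedge_{r_1\cdots r_n\in L}\Box_{r_1}\cdots\Box_{r_n}D$. Only left rules can
derive $a_{C_L}wx_D$, and they do so iff $w\in L$. Evaluating in $\mathcal U$ shows
that $C_L\sqsubseteq C_{L'}$ is entailed only if $L'\subseteq L$, and the converse is
clear. Inclusion between acyclic NFAs is co\textsc{NP}-hard, and~\eqref{eq:sub}
applies.
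\end{remark}

\subsection{Arbitrary unions of rank one}

We keep the assumptions of the previous subsection. We also write $\to$ for the prefix
rewriting of $O\Sigma^*$ by the left name rules. By (N2), a step changes the end
symbol, and otherwise only adds or removes at most one letter. Hence, for $x,x''\in F$,
\begin{align}
x\to^*vwx''&\iff x\to^*vx'\text{ and }x'\to^*wx''\text{ for some }x'\in F,\label{eq:up}\\
vwx\to^*x''&\iff wx\to^*x'\text{ and }vx'\to^*x''\text{ for some }x'\in F.\label{eq:down}
\end{align}
For~\eqref{eq:up}, cut the rewriting sequence at its last word with $|v|$ letters.
For~\eqref{eq:down}, cut it at the first such word. The duals hold for prefix
rewriting.

Let $\Pre$ be the set of sequents from which $b_0y_0$ can be derived using name rules
alone. The next lemma is a polynomial-time form of the regularity of two-ended
rewriting~\cite{KKO,Alt}.

\begin{lemma}\label{lem:pre}
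An NFA for $\Pre$ is computable in polynomial time.
\end{lemma}

\begin{proof}
Let $H\subseteq O\times F$ be the least set that contains $(b_0,y_0)$ and that
contains $(a',x')$ whenever, for some $(a,x)\in H$ and some $u$,
\[
(a'\to^*au\text{ and }ux'\to^*x)\qquad\text{or}\qquad
(a'u\to^*a\text{ and }x'\to^*ux).
\]
By Fact~\ref{f:pds}, we can compute in polynomial time both $H$ and an NFA for
\[
L=\{\alpha\beta:\alpha\to^*a\text{ and }\beta\to^*x\text{ for some }(a,x)\in H\}.
\]
By induction, $ax\in\Pre$ for all $(a,x)\in H$. Hence $L\subseteq\Pre$.

Since $b_0y_0\in L$, it remains to show that $L$ is closed under predecessors. Let
$\alpha\beta\in L$ be witnessed by $(a,x)$. By duality, suppose that it comes from
$\sigma$ by a left name rule $a_1u_1\to du$. If $du$ is a prefix of $\alpha$, then
$\sigma=\alpha'\beta$ with $\alpha'\to\alpha$, so $\sigma\in L$. Otherwise $\alpha=d$,
$u$ is a letter and $\beta=u\beta'$. By (N2), $\sigma=a_1\beta'$. By~\eqref{eq:down},
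there is $x'$ with $\beta'\to^*x'$ and $ux'\to^*x$. From $d\to^*a$ we get
$(d,x)\in H$, and from $a_1\to du$ we then get $(a_1,x')\in H$. So $\sigma\in L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 2]
Follow a derivation of $b_0y_0$ backwards for as long as both ends are names. Only
name rules occur, and each has one premise. So $b_0y_0\in J$ iff $\Pre$ contains an
initial sequent, or a member of $J$ with a concept symbol at some end. Initial
sequents can be tested directly. By duality, it remains to decide for each $C$ whether
\begin{equation}\label{eq:test}
a_C^{-1}\Pre\ \cap\ \rho(C)\ne\emptyset .
\end{equation}
Guess a word letter by letter, keeping the current sets of states of the NFAs from
Lemmas~\ref{lem:circ} and~\ref{lem:pre}. At the end, evaluate the circuit. This uses
polynomial space, so the problem is in \textsc{PSpace} by Savitch's theorem. The time
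bound for~\eqref{eq:test} is proved in Appendix~\ref{app}.

For hardness, we use the \textsc{PSpace}-complete problem of whether $n\ge2$
deterministic automata over a two-letter alphabet $\Sigma$ accept a common
word~\cite{Ko}. Take their state sets to be disjoint, and use the states as feature
names. Let $q_i$ be the $i$-th initial state, let $C=D_1\vee\dots\vee D_n$, and let
\[
\A=\{b:C,\ \neg(bIz)\}\cup\{q_i::D_i\mid 1\le i\le n\}.
\]
The inclusions are $\alpha q\To\alpha rq'$ for each transition $(q,r,q')$,
$\alpha q\To\alpha z$ for each final state $q$, and $br\beta\To b\beta$ for both
$r\in\Sigma$.

The set $\rho(D_i)$ consists of the symbols $x_E$ such that $D_i$ occurs in $E$, the
words $wq$ such that $w$ leads from $q_i$ to $q$, and the words $wz$ such that the
$i$-th automaton accepts $w$. Moreover $\rho(C)=\bigcap_i\rho(D_i)$, because
intersections of sets closed under the right rules are closed under them. If $w$ is a
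common word, then $a_Cwz$, $bwz$ and $bz$ belong to $J$. If there is no common word,
then $\rho(C)=\{x_C\}$, and $bx_C$ is the only member of $J$ that begins with $b$.
Lemma~\ref{lem:univ} completes the reduction.
\end{proof}

\subsection{Unions of higher rank}

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 3]
For hardness, take a suffix system in the restricted form described after
Fact~\ref{f:apds}, with source $y$ and target $z$. Its rules are feature inclusions of
rank at most two. For $\A=\{bIy,\neg(bIz)\}$, we have $b\beta\in J$ iff $\beta$ is
derivable from $y$. Now apply Lemma~\ref{lem:univ}.

For the upper bound, assume by duality that there are only feature inclusions, and
pass to normal form. We simulate the calculus by a suffix system that stores the
effect of the left rules in its states. Call $(p,s,a_C)$ legal if $(p,s,C)$ is, and
call $(\eps,\eps,b)$ legal for each object name $b$. The stack alphabet is
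$\Sigma\cup\{\#\}$. The states are $[p]$ for $p\in P$, and $[p,s,a,x]$ for legal
$(p,s,a)$ and $x\in F$. The intended meanings are
\[
\#w[p]:\ p\text{ is a prefix of }w;\qquad\quad
\#w[p,s,a,x]:\ w=pw'\text{ with }asw'x\in J .
\]
We start from the words $\#p[p]$, and $\#u[\eps,\eps,a,x]$ for initial sequents $aux$.
The rules are the following, for all legal triples in their conclusions:
\begin{enumerate}
\item[(a)] $[p]\To r[p]$, for $r\in\Sigma$;
\item[(b)] $[p],\ u_1[p,s,a,x_1],\dots,u_n[p,s,a,x_n]\To u[p,s,a,x]$, for each right
rule $\alpha u_1x_1,\dots,\alpha u_nx_n\To\alpha ux$ with $n\ge0$;
\item[(c)] $[p],\ [p,s,a_1,x],\dots,[p,s,a_n,x]\To[p,s,a,x]$, for each left rule of the
form $a_1\beta,\dots,a_n\beta\To a\beta$ with $n\ge0$;
\item[(d)] $[p,rs,a_C,x]\To[p,s,a_{\Diamond_rC},x]$ and
$[pr,\eps,a_C,x]\To[p,\eps,a_{\Box_rC},x]$;
\item[(e)] $\#su[\eps,\eps,a,x]\To\#pu[p,s,a,x]$, for $u\in\Sigma\cup\{\eps\}$.
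\end{enumerate}
Every derived word has a single $\#$, at its beginning, and each rule preserves the
intended meaning.

Conversely, we show by induction on a derivation of $awx$ that $\#pw'[p,s,a,x]$ is
derivable whenever $(p,s,a)$ is legal and $w=sw'$. Suppose first that $p=s=\eps$ or
$|w'|\ge2$. An initial sequent can only occur with $p=s=\eps$, and gives a starting
word. A right rule leaves the prefix $as$ untouched, so (b) simulates it. A left rule
is simulated by (c) or (d). Here the rule for $\Box_r$ forces $s=\eps$, since $w$ then
begins with a box letter. The premises $[p]$ are supplied by (a). In the remaining
cases $|w'|\le1$, and we apply (e) to the case $p=s=\eps$ just proved.

Thus $b_0y_0\in J$ iff $\#[\eps,\eps,b_0,y_0]$ is derivable. The system has polynomial
size, so Fact~\ref{f:apds} gives the bound.
\end{proof}

When both ends carry inclusions of rank two, a rule at one end can use its additional
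premise to test the name at the other end. This is enough to simulate a queue.

\begin{proof}[Proof of Theorem~\ref{thm:main}, item 4]
Let $\Sigma$ consist of a box letter $r_0$ and a diamond letter $r_1$. A \emph{queue
machine} has finitely many states and transitions $\tau=(q,u,u',q')$. Such a
transition takes the configuration $(q,uw)$ to $(q',wu')$. By inserting states, we may
assume that always $q\ne q'$. Queue machines simulate Turing machines~\cite{Po,SS}.
Hence we can fix one, with states $q_0$ and $q_1$, for which it is undecidable, given
$n$, whether $(q_1,\eps)$ is reachable from $(q_0,r_0^n)$. (The machine first appends
$r_1$ to mark the end of its input.)

Use object names $b_q,h_q,b_\tau$ and feature names $y_q,g_\tau$, for all states $q$
and transitions $\tau$. The set $\Gamma$ contains $h_q\beta\To h_qr\beta$ and
$\alpha g_\tau\To\alpha rg_\tau$ for both $r\in\Sigma$. For each $\tau=(q,u,u',q')$ it
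also contains
\begin{equation}\label{eq:queue}
h_q\beta,\ b_qu\beta\To b_\tau\beta;\qquad
\alpha g_\tau,\ \alpha y_q\To\alpha u'y_{q'};\qquad
h_{q'}\beta,\ b_\tau\beta\To b_{q'}\beta .
\end{equation}
This set does not depend on $n$. The ABox $\A_n$ consists of all $h_qIy_q$ and
$b_\tau Ig_\tau$, together with
\[
b_{q_0}:C_n,\qquad y_{q_0}::C_0,\qquad\neg(b_{q_1}Iy_{q_1}),
\]
where $C_0=D$ and $C_{i+1}=\Box_{r_0}C_i$. We claim that $J$ consists exactly of the
following sequents, where reachability is from $(q_0,r_0^n)$:
\begin{enumerate}
\item[(i)] $a_{C_i}r_0^{i-j}x_{C_j}$, $\ a_{C_i}r_0^iy_{q_0}$ and
$b_{q_0}r_0^{n-j}x_{C_j}$, for $0\le j\le i\le n$;
\item[(ii)] $h_qwy_q$ and $b_\tau wg_\tau$, for all $w\in\Sigma^*$;
\item[(iii)] $b_qwy_q$, for reachable $(q,w)$;
\item[(iv)] $b_\tau wy_q$ and $b_\tau wu'y_{q'}$, for $\tau=(q,u,u',q')$ and reachable
$(q,uw)$.
\end{enumerate}
The sequents in (i) and (ii), and $b_{q_0}r_0^ny_{q_0}$, are derived directly. With
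first premises from (ii), the rules~\eqref{eq:queue} lead from $b_quwy_q$ through
$b_\tau wy_q$ and $b_\tau wu'y_{q'}$ to $b_{q'}wu'y_{q'}$. This gives (iii) and (iv).

Conversely, the list contains the initial sequents. Concept rules and the rules for
the two membership assertions apply only to (i), and yield (i) or
$b_{q_0}r_0^ny_{q_0}$. The inclusions of rank one apply only to (ii), and preserve it.
In each rule of~\eqref{eq:queue}, the first premise must come from (ii). In the first
rule this forces $\beta=wy_q$, so the second premise is in (iii) and the conclusion is
in (iv). In the second rule it forces $\alpha=b_\tau w$. As $q\ne q'$, the second
premise has the first form in (iv), and the conclusion has the second form. In the
third rule it forces $\beta$ to end in $y_{q'}$. So the second premise has the second
form in (iv), and the conclusion is in (iii). This proves the claim.

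By Lemma~\ref{lem:univ}, $\A_n\cup\Gamma$ is inconsistent iff $(q_1,\eps)$ is
reachable.
\end{proof}

\section{Examples}\label{sec:ex}

\emph{A query with an infinite expansion.} Read $bIx$ as ``book $b$ has feature $x$'',
and $bR_rx$ as ``a reviewer attributes $x$ to $b$'', where $r$ is the box letter. Let
$\A=\{b:D,\ \neg(b:\Box_r\Box_rD)\}$. The query $SA(I,R_\Box,b)$ asks whether the book
must have a feature that the reviewer does not attribute to it. Its rule is
$b\beta\To br\beta$, and
\[
a_Dx_D\To bx_D\To brx_D\To brrx_D\To brx_{\Box_rD}\To bx_{\Box_r\Box_rD}.
\]
The answer is therefore yes. Now replace the negative assertion by
$\neg(b:\Box_r\Box_rD')$ for a different atom $D'$. The members of $J$ beginning with
$b$ form the infinite regular set $br^*x_D$. It does not contain
$bx_{\Box_r\Box_rD'}$, so the answer is no.

\emph{Unions cannot be split.} The ABox $\{bIy,\neg(dIy)\}$ entails
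$S(b,b')\vee S(b',d)$, since $y$ witnesses one of the disjuncts in every model. It
entails neither disjunct, since $b'$ may coincide with $b$ or with $d$. So, unlike the
disjunctions of positive assertions in~\cite[Lemma 2]{MW}, unions of separation
queries cannot be answered one disjunct at a time.

\section{Conclusion and future work}\label{sec:con}

Over admissible knowledge bases, every separation query of rank one can be answered in
polynomial time, and so can one-sided unions of them. Mixing the two sorts raises the
complexity to \textsc{PSpace}, allowing a second positive atom raises it to
\textsc{ExpTime}, and doing both gives undecidability.

\emph{Finite models.} Our universal model is infinite, whereas the tableaux
of~\cite{MW} produce finite models for the queries they cover. We have not determined
the size of the smallest countermodels in the decidable cases.

\emph{RBox axioms.} An inclusion between roles corresponds to rewriting in the middle
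of a sequent. Our upper bounds use that all rules act at the ends, so they do not
cover such axioms.

\appendix
\section{Proof of the time bound in Theorem~\ref{thm:main}}\label{app}

Let the input be admissible, of rank one and in normal form. Let $F_\Gamma$ be the set
of feature names that occur in inclusions, so that $|F_\Gamma|\le3k+2$. Put $W=PPS$.
This set has polynomial size and is closed under factors. Let
\[
\Top=N\Big(\bigcup_{E\in\C}\Sigma^*T_Ex_E\Big).
\]
Then $\Sigma^*\Top=\Top$, and $\Top\subseteq\rho(C)$ for all $C$. A \emph{basic set}
with \emph{stem} $v$ is a set $v\Sigma^*F$, or a set $vN(x)$ with $x\in F$.

\begin{lemma}\label{lem:basic}
$\Top$ is a union of sets $\Sigma^*tN(x)$ with $t\in S$ and $x\in F$. Each $\rho(C)$ is
a Boolean combination of $\Top$ and basic sets with stems in $W$.
\end{lemma}

\begin{proof}
In a rewriting sequence from $vx$, take a shortest word $v'x'$. By (N2), $v'$ is a
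prefix of $v$ that is never touched. So $N(vx)$ is a union of sets $v'N(x')$ with $v'$
a prefix of $v$. Apply this to $wtx_E$ with $t\in T_E$. If $v'=wt'$, then $t'\in S$
and $tx_E\to^*t'x'$, so $\Sigma^*t'N(x')\subseteq\Top$. If $w=v'w'$, then
$w'tx_E\to^*x'$, so $\Sigma^*N(x')\subseteq\Top$. This proves the first statement.

By (N3), the descendants of the words $vwx_E$, for all $w$ and $E$, form the set
$v\Sigma^*F\cup N(vF)$. Lemma~\ref{lem:cc} therefore shows that each $Z(C')$ is a
union of $\Top$ and basic sets with stems in $PS$.

This form is preserved by left quotients. Indeed, $s^{-1}(vN(x))$ equals $v'N(x)$ if
$v=sv'$. By~\eqref{eq:up}, it equals $\bigcup\{N(x'):x\to^*mx'\}$ if $s=vm$. Otherwise
it is empty. In the same three cases, $s^{-1}(v\Sigma^*F)$ is $v'\Sigma^*F$,
$\Sigma^*F$ and empty. Finally,
\begin{equation}\label{eq:quot}
s^{-1}(\Sigma^*tN(x))=\Sigma^*tN(x)\ \cup
\bigcup_{s'\text{ a suffix of }s}s'^{-1}(tN(x)).
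\end{equation}
Since $p\,\Top\subseteq\Top$, each input $p\,(s^{-1}Z(C'))$ of the circuit in
Lemma~\ref{lem:circ} agrees outside $\Top$ with a union of basic sets with stems in
$W$. As $\Top\subseteq\rho(C)$, the second statement follows.
\end{proof}

For $w\in\Sigma^*$, write $w=\pi m$, where $\pi$ is the longest prefix of $w$ in $W$.
The \emph{type} of $w$ consists of:
\begin{enumerate}
\item the word $\pi$, and whether $m=\eps$;
\item the relation $\{(y,z)\in F_\Gamma^2:y\to^*mz\}$;
\item the longest suffix of $w$ in $S$;
\item the set $\{z\in F_\Gamma:wz\in\Top\}$.
\end{enumerate}
There are at most $2^{O(k^2)}|W||S|$ types. By Fact~\ref{f:pds}, the type of a given
word is computable in polynomial time.

\begin{lemma}\label{lem:type}
The type of $w$ determines $w^{-1}\rho(C)$.
\end{lemma}

\begin{proof}
Quotients commute with Boolean operations. By Lemma~\ref{lem:basic}, it suffices to
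treat $\Top$ and the basic sets with a stem $v\in W$. If $m=\eps$, the type determines
$w$ itself. So let $m\ne\eps$. Then $w\notin W$, so $w$ is not a prefix of $v$. The
quotient of the basic set is therefore empty unless $\pi=vv'$ for some $v'$. In that
case $w^{-1}(v\Sigma^*F)=\Sigma^*F$, and by~\eqref{eq:up}
\[
w^{-1}(vN(x))=\bigcup\{N(x''):x\to^*v'x'\text{ and }x'\to^*mx''\text{ for some }x'\}.
\]
Since $m\ne\eps$, a sequence $x'\to^*mx''$ uses only end symbols in $F_\Gamma$, apart
from a possible first step $x_{E_y}\to y$. So items 1 and 2 determine this quotient.

For $\Top$, apply~\eqref{eq:quot} with $s=w$. The suffixes of $w$ that are prefixes of
$t$ lie in $S$, so item 3 determines their contribution. Any other suffix with a
nonempty contribution has the form $tm'$ with $m'\ne\eps$. It contributes the sets
$N(z)$ with $x\to^*m'z$, and each such $z$ belongs to the set in item 4. Conversely,
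$N(z)\subseteq w^{-1}\Top$ for every $z$ in that set. Hence items 3 and 4 determine
$w^{-1}\Top$.
\end{proof}

To decide~\eqref{eq:test}, take an NFA without $\eps$-transitions for $a_C^{-1}\Pre$.
We store pairs $(q,w)$ such that $w\in\Sigma^*$ leads to the state $q$, starting with
$(q,\eps)$ for the initial states. For a stored $(q,w)$ and a transition $(q,r,q')$
with $r\in\Sigma$, we store $(q',wr)$ unless a pair with the same state and type is
already stored. The number of stored pairs, and hence the length of their words, is at
most $2^{O(k^2)}(|\K|+|Q|)^{O(1)}$.

By Lemma~\ref{lem:type} and induction on $|w|$, whenever $w$ leads to $q$, some stored
pair $(q,w')$ satisfies $w'^{-1}\rho(C)=w^{-1}\rho(C)$. So~\eqref{eq:test} holds iff
there are a stored pair $(q,w')$ and a symbol $x\in F$ such that $x$ is accepted from
$q$ and $w'x\in\rho(C)$. By Lemma~\ref{lem:circ}, this can be checked within the
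stated time bound. \qed

\end{document}
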